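# No Dichotomy for Facets in Many-Valued Abduction with Disjoint Hypotheses and Manifestations, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abduction asks for hypotheses that explain observed manifestations. A facet is a hypothesis that occurs in some, but not all, minimal explanations. The known classifications of these problems for finite Boolean constraint languages involve only a few familiar complexity classes. We show that this picture does not extend to larger finite domains, where a variable is true if it takes a designated value.

Assume P ≠ NP, and let hypotheses and manifestations be disjoint. Over one 14-element domain, there are then finite languages for which explanation existence, relevance and facets are NP-intermediate. Infinitely many degrees occur, and tractability is undecidable. When hypotheses and manifestations may overlap, we obtain infinitely many intermediate degrees over growing finite domains, unless NP has randomized subexponential algorithms. With one true value and one manifestation, the same holds for explanation existence, unless NP ⊆ SUBEXP.

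## 1 Introduction

Ines maintains a switchboard, and this morning its main fuse has blown (a *manifestation*). She suspects that some switches are closed (the *hypotheses*) and together connect two terminals. Not every connection is a possible cause, because interlocks prevent certain switches from closing together. She wants to know whether a possible cause exists, and which switches take part in some minimal causes but not in all. These are questions of abductive reasoning. Schmidt, Maizia, Lagerkvist and Fichte (2025) call hypotheses of the latter kind *facets*.

The complexity of abduction is usually studied by fixing the relations that the knowledge base may use. For finite Boolean languages, explanation existence is in P or complete for NP, coNP or $\Sigma_2^P$ (Creignou and Zanuttini 2006; Nordh and Zanuttini 2008). Schmidt et al. (2025) classify facets and relevance up to two affine cases, where they consider NP-intermediate complexity possible but unlikely.

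For constraint satisfaction, Schaefer's (1978) Boolean dichotomy extends to all finite domains, with a decidable criterion (Bulatov 2017; Zhuk 2020). We ask whether the classifications of abduction extend in the same way. As usual in many-valued logic, a variable counts as true when its value lies in a fixed designated set.

Our **main contributions**, summarized in Table 1, are the following.

1. For disjoint hypotheses and manifestations, we prove that there is no dichotomy unless P = NP. Under that assumption, over a fixed 14-element domain:
   - (i) existence, relevance and facets take infinitely many NP-intermediate degrees;
   - (ii) it is undecidable whether a given finite language is tractable.
2. Schmidt et al. allow a manifestation to be a hypothesis. In that setting we construct, for each $d$, a language whose three problems are hard for computation with $O(\log^{d+1}n)$ nondeterministic bits and solvable in randomized time $2^{O(\log^{d+1}n)}$. For existence the algorithm is deterministic.
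3. For explanation existence with one manifestation, we show that a single designated value already gives intermediate problems, unless NP ⊆ SUBEXP.

| Instances | Domain | Problems | Assumption | Theorem |
|---|---|---|---|---|
| disjoint | 14 values, 7 designated | all three | P ≠ NP | 3.1 |
| unrestricted | growing, several designated | existence | NP ⊄ SUBEXP | 3.2 |
| unrestricted | growing, several designated | relevance, facets | NP ⊄ BPSUBEXP | 3.2 |
| one manifestation | growing, one designated | existence | NP ⊄ SUBEXP | 4.1 |

*Table 1. Settings in which finite languages give infinitely many NP-intermediate degrees.*

Our main languages resemble Ines's switchboard. Entailment is linear algebra, and consistency is checked by a Horn program that rules out certain paths. Such a program cannot normally be trusted to count along a path, since an instance may identify different positions. Minimality prevents this, because identifying two positions creates a smaller explanation. We can therefore control the lengths of the paths that may be ruled out, and these lengths govern the complexity.

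**Related Works.** The complexity of existence, relevance and necessity for arbitrary propositional theories is due to Eiter and Gottlob (1995). Schmidt et al. (2026) continue the Boolean classifications with representative sets of explanations. Wrona (2014) studies abduction over non-Boolean structures, with hypotheses and a manifestation given by fixed relations. Bienvenu, Inoue and Kozhemiachenko (2024) study it in four-valued logics.

The closest negative result is by Jonsson, Lagerkvist and Nordh (2015), who construct NP-intermediate abduction problems from *infinite* languages. Non-dichotomies are also known for constraint satisfaction over *infinite* domains (Bodirsky and Grohe 2008; Bodirsky et al. 2026) and for logics extending it (Feder and Vardi 1998). We know of no earlier intermediate abduction problem with both a finite language and a finite domain.

Idziak, Kawałek and Krzaczkowski (2020) obtain intermediate circuit satisfiability problems over finite algebras, with upper bounds that rest on a conjectured circuit lower bound. We borrow their idea of stacking gadgets of exponential cost, which draws on Barrington, Straubing and Thérien (1990). Our upper bounds are unconditional. The diagonalization follows Ladner (1975) and Schöning (1982), and the simulation of machines by Horn rules over a successor relation is classical (Papadimitriou 1985).

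## 2 Preliminaries

### 2.1 Computational Complexity

We write $\le_m$ and $\le_T$ for polynomial-time many-one and Turing reducibility. A *degree* is a class of $\le_T$-equivalent problems. A problem in NP is *NP-intermediate* if it is neither in P nor NP-hard under $\le_T$. Logarithms have base 2.

The class $\beta_c\mathrm P$ consists of the problems accepted in polynomial time with $O(\log^c n)$ nondeterministic bits (Kintala and Fischer 1980). We put $\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$, and BPSUBEXP is its bounded-error analogue.

**Lemma 2.1.** *Let $(A_d)$ be an infinite sequence of problems in NP, each with a quasi-polynomial algorithm. Suppose that 3-SAT instances of size $n$ can be mapped to equivalent instances of $A_d$ in time $2^{O(n^{\varepsilon_d})}$, where $\varepsilon_d\to0$. Unless NP ⊆ SUBEXP, all but finitely many $A_d$ are NP-intermediate, and they have infinitely many degrees. The same holds for randomized algorithms and BPSUBEXP.*

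*Proof.* If some $A_d$ is NP-hard, then NP has quasi-polynomial algorithms. If infinitely many $A_d$ lie in one degree, for instance in P, they are solvable in time $2^{O(\log^c n)}$ for a common $c$. Then 3-SAT is solvable in time $2^{O(n^{c\varepsilon_d})}$ for infinitely many $d$. ∎

We use one fact from matroid theory (Krogdahl 1977).

**Fact 2.2.** *Given a family of vectors over $\mathbb F_2$ and two of its members, one can decide in polynomial time whether some minimal dependent subfamily contains both.*

### 2.2 Constraint Languages and Abduction

A *language* $\Gamma$ over $(D,T)$ is a finite set of relations on a finite domain $D$, where $T\subseteq D$ is the set of *designated* values. A $\Gamma$-formula is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. An assignment makes a variable *true* if its value is in $T$. A set of variables is read as the statement that all of them are true.

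An instance is a triple $(\mathrm{KB},H,M)$, where KB is a $\Gamma$-formula and $H,M\subseteq\mathrm{var}(\mathrm{KB})$. An *explanation* is a set $E\subseteq H$ such that $\mathrm{KB}\wedge E$ is satisfiable and entails $M$. A hypothesis is *relevant* if it belongs to a subset-minimal explanation. It is a *facet* if it belongs to some such explanation but not to all.

The problem $\mathrm{ABD}(\Gamma)$ asks whether an explanation exists. The problems $\mathrm{REL}(\Gamma)$ and $\mathrm{IsFacet}(\Gamma)$ ask whether a given $x\in H$ is relevant or a facet, respectively. For $D=\{0,1\}$ and $T=\{1\}$, these are the problems of Schmidt et al. (2025). Note that $x$ is a facet exactly when it is relevant and $(\mathrm{KB},H\setminus\{x\},M)$ has an explanation.

An instance is *disjoint* if $H\cap M=\emptyset$, so that no observation may serve as its own explanation. This convention is common; see, for example, Creignou and Zanuttini (2006).

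**Example 2.3.** Let the values be *open*, *closed* and *welded*, with the last two designated. Let KB say that $m$ is true exactly when $a$ and at least one of $b,c,e$ are true, and that an interlock prevents $a$ and $e$ from both being true. For $H=\{a,b,c,e\}$ and $M=\{m\}$, the minimal explanations are $\{a,b\}$ and $\{a,c\}$. Thus $b$ and $c$ are facets, $a$ is relevant but not a facet, and $e$ is irrelevant.

## 3 Facets over Finite Domains

By *the three problems* of $\Gamma$ we mean $\mathrm{ABD}(\Gamma)$, $\mathrm{REL}(\Gamma)$ and $\mathrm{IsFacet}(\Gamma)$.

**Theorem 3.1.** *There is a pair $(D,T)$ with $|D|=14$ such that the following holds on disjoint instances.*

1. *From a Turing machine one can compute a language over $(D,T)$ whose three problems are in P if the machine halts on the empty input, and NP-complete otherwise. Hence tractability is undecidable unless P = NP.*
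2. *If P ≠ NP, there is a sequence of languages over $(D,T)$ whose three problems are NP-intermediate, and problems of different languages in the sequence have different degrees.*

*Both statements remain true if, in addition, $|M|=1$.*

**Theorem 3.2.** *For every $d\ge1$ there is a language $\Gamma_d$ over a domain of size $2^{d+1}+10$ such that the following holds on unrestricted instances.*

1. *The three problems are in NP and are $\beta_{d+1}\mathrm P$-hard under $\le_m$.*
2. *$\mathrm{ABD}(\Gamma_d)$ is solvable in polynomial time with a $\beta_{d+1}\mathrm P$ oracle.*
3. *$\mathrm{REL}(\Gamma_d)$ and $\mathrm{IsFacet}(\Gamma_d)$ are solvable in randomized time $2^{O(\log^{d+1}n)}$.*

*Unless NP ⊆ BPSUBEXP, each of the three problems is NP-intermediate for all large $d$ and takes infinitely many degrees. For ABD, the assumption NP ⊄ SUBEXP suffices.*

Both theorems use one translation from Horn programs to languages. We give the translation, prove general upper and lower bounds, and then choose the programs. Statements marked ⋆ are proved in the appendix.

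### 3.1 From Programs to Languages

**Definition 3.3.** A *program* $\Pi$ has a finite set $\mathcal Q$ of ternary predicates, including two distinct predicates $\mathrm{Edge}$ and $O$. It has finitely many rules
$$Q_0(t_0)\leftarrow Q_1(t_1),\dots,Q_r(t_r)\qquad(r\ge0,\ Q_0\ne\mathrm{Edge}).$$
Each $t_i$ is a triple of *terms*, and a term is a possibly empty sum of rule variables and the constant $\mathbf 1$. The third term of Edge is always $0$ and is omitted. We write $\mathrm{Out}$ for $O(0,\mathbf 1,0)$. The program is *plain* if every term is a variable, $0$ or $\mathbf 1$.

Programs are evaluated over an $\mathbb F_2$-vector space $V$ with a distinguished vector $\mathbf 1$, and rule variables range over $V$. The program *accepts* a directed graph on $V$ if Out can be derived from the facts $\mathrm{Edge}(u,v)$ for the edges $(u,v)$ of the graph. The *width* of a derivation is the number of different argument triples in its facts. A program is *sound* if every graph it accepts has a directed walk from $0$ to $\mathbf 1$.

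A *chain of length $k$* is a directed path $0=p_0,p_1,\dots,p_k=\mathbf 1$ in which $p_1,\dots,p_k$ are linearly independent.

**Definition 3.4.** The language $\Gamma_\Pi$ has domain and designated values
$$D=2^{\mathcal Q}\ \cup\ \mathbb F_2^3\ \cup\ \{\mathsf t,\mathsf f\},\qquad T=\{S:\mathrm{Edge}\in S\}\ \cup\ \{(a,b,c):a=b\}\ \cup\ \{\mathsf t\}.$$
It contains the relation $\mathrm{Obs}=(\{\mathsf t\}\times2^{\mathcal Q})\cup(\{\mathsf f\}\times\mathbb F_2^3)$. Each other relation is a union $F\cup L$, where $F$ consists of tuples of sets and $L$ is an affine space of tuples of triples.

- **Rule relations.** There is one for each rule of $\Pi$, and one for each of the *auxiliary rules* $\mathrm{Out}\leftarrow\mathrm{Out},\mathrm{Out}$ and $\mathrm{Out}\leftarrow\mathrm{Out},\mathrm{Edge}(u,v)$. Here $F$ consists of the tuples $(S_0,\dots,S_r)$ such that $Q_0\in S_0$ whenever $Q_i\in S_i$ for all $i\ge1$. The space $L$ consists of the values of $(t_0,\dots,t_r)$ as the rule variables range over $\mathbb F_2$, with $\mathbf 1=1$.
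- **Stop.** This relation is unary, with $F=\{S:O\notin S\}$ and $L=\{(0,1,0)\}$.
- **Wiring.** The relations $\mathrm{First}(y)$, $\mathrm{Last}(y)$ and $\mathrm{Next}(y,y')$ allow all tuples of sets. Their spaces $L$ are defined by $y_1=0$, by $y_2=1$ and by $y_2=y'_1$, respectively.

For the rest of this subsection and the next two, fix a sound program $\Pi$.

Consider an instance over $\Gamma_\Pi$. A variable is a *goal* if it occurs in the first position of Obs, and a *node* if it occurs in any other position. If a variable is both, KB is unsatisfiable, so we exclude this case.

The minimal explanations of an instance are the unions of one minimal explanation from each connected component of KB. We may therefore treat components separately and assume that KB is connected. Every model is then of one of two kinds. In a *set model*, all nodes take sets and all goals are true. In a *vector model*, all nodes take triples and all goals are false.

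For $E\subseteq H$, label the nodes in $E$ with Edge and propagate labels through the implications $F$ of the rule constraints. Call $E$ *blocked* if a node under a Stop constraint receives the label $O$. Subsets of unblocked sets are unblocked. Let $M_0$ be the set of nodes in $M$.

**Lemma 3.5.** *A set $E\subseteq H$ is an explanation if and only if $E$ is unblocked, $M_0\subseteq E$, and either $M$ contains no goal or $\mathrm{KB}\wedge E$ has no vector model. The three problems of $\Gamma_\Pi$ are in NP.*

*Proof.* Every set model of $\mathrm{KB}\wedge E$ contains the propagated labels, so a blocked $E$ has no set model. It has no vector model either. Indeed, in such a model every rule constraint is an instance of its rule over $\mathbb F_2$, and every node in $E$ gives a loop. The propagation would then derive Out from loops alone. The auxiliary rules derive no new facts, so this contradicts soundness.

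If $E$ is unblocked, the propagated labels form a set model whose true nodes are exactly those in $E$. Hence all set models satisfy $M$ if and only if $M_0\subseteq E$. Given this inclusion, a vector model satisfies $M$ if and only if $M$ contains no goal.

The conditions can be checked by propagation and Gaussian elimination. Relevance of $x$ is witnessed by an explanation $E$ for which $E\setminus\{x\}$ is not an explanation. Membership in NP follows. ∎

Assume $M_0\subseteq H$, since otherwise there is no explanation. Take the space of affine forms over $\mathbb F_2$ in the coordinates $y_1,y_2,y_3$ of all nodes $y$. Let $V$ be its quotient by the span of

- the forms that vanish on the space $L$ of a constraint, applied to the scope of that constraint, and
- the forms $y_1+y_2$ for $y\in M_0$.

Let $\mathbf 1\in V$ be the class of the constant form. Each node now has a triple $\bar y=(y_1,y_2,y_3)\in V^3$. We view $y$ as an edge from $y_1$ to $y_2$, and put $\delta(y)=y_1+y_2$. By linear algebra, for a set $C$ of nodes,
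$$\mathrm{KB}\wedge M_0\wedge C\text{ has no vector model}\iff\mathbf 1\in\operatorname{span}\delta(C).$$

If $M$ contains no goal, or if $\mathbf 1=0$, then $M_0$ is the only candidate for a minimal explanation. Assume that neither holds, and let $Y$ be the set of nodes in $H\setminus M_0$.

A *solution* is a minimal set $C\subseteq Y$ with $\mathbf 1\in\operatorname{span}\delta(C)$. Its vectors are independent and sum to $\mathbf 1$. A solution is *free* if $M_0\cup C$ is unblocked. By Lemma 3.5, the minimal explanations are the sets $M_0\cup C$ for free solutions $C$, together with the unblocked sets $M_0\cup\{g\}$ for goals $g\in H$.

The three problems thus Turing-reduce to two questions. Is there a free solution? Is there a free solution containing a given node $x$?

### 3.2 Computational Upper Bounds

Let $N$ be the number of nodes. The next lemma is where minimality makes the program reliable.

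**Lemma 3.6.** *If a solution $C$ is not free, then its edges form a chain of length $|C|$. Moreover, $\Pi$ accepts this chain, with at most $|M_0|$ loops added, by a derivation of width at most $N$.*

*Proof.* We first show that the triples of the nodes in a rule constraint form an instance of that rule over $V$. The space $L$ is the image of the affine map $A$ given by the terms of the rule. Choose an affine map $B$ with $A(B(z))=z$ for all $z\in L$. The coordinates of $A(B(z))+z$ vanish on $L$. Hence $A(B(z))=z$ holds in $V$ when $z$ is the tuple of triples of the constraint, and $B(z)$ supplies values for the rule variables.

It follows that whenever propagation from $M_0\cup C$ gives a node $y$ the label $Q$, the fact $Q(\bar y)$ is derived from the edges of $M_0\cup C$. A node under Stop has the triple $(0,\mathbf 1,0)$. Dropping the auxiliary rules, we obtain a derivation of Out that uses only triples of nodes.

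The edges of $M_0$ are loops. By soundness, $C$ therefore contains a directed path from $0$ to $\mathbf 1$. The vectors of this path sum to $\mathbf 1$, so by minimality the path is all of $C$. These vectors are independent, and so are their prefix sums. ∎

**Lemma 3.7.** *Suppose we are given $\kappa$ such that every solution with more than $\kappa$ elements is free.*

1. *The existence of a free solution can be verified in polynomial time after guessing a list of at most $\kappa+1$ nodes.*
2. *If $\Pi$ is plain, the same holds for a free solution containing a given node $x$.*

*Proof.* Adjoin to $Y$ an element $*$ with $\delta(*)=\mathbf 1$. The solutions are the sets $C$ for which $C\cup\{*\}$ is minimally dependent. By Fact 2.2, we can test in polynomial time whether a subset of $Y$ includes a solution containing $x$.

Suppose first that every solution is a simple undirected path from $0$ to $\mathbf 1$. A free solution with at most $\kappa$ elements can be guessed and checked directly.

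To detect a longer one, guess $\kappa+1$ edges forming a simple undirected path $0=v_0,\dots,v_{\kappa+1}$ with $v_0,\dots,v_\kappa\ne\mathbf 1$. Delete from $Y$ all other edges with an endpoint among $v_0,\dots,v_\kappa$. Then test whether a solution remains, or, for statement 2, a solution containing $x$. Every remaining solution starts with the guessed edges, so it is free. Conversely, a solution with more than $\kappa$ elements survives the deletion when its own first $\kappa+1$ edges are guessed.

If $\Pi$ is plain, $V$ arises by identifying coordinates with each other or with constants. The distinct non-zero vectors among the coordinates and $\mathbf 1$ are then independent. Thus every solution has odd degree exactly at $0$ and $\mathbf 1$. It contains a path between them, and by minimality it equals that path. This proves statement 2.

For statement 1, we first test whether some solution violates this degree condition. Such a solution is free by Lemma 3.6. If there is none, all solutions are paths and the procedure above applies.

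Fix a vertex $v$ that is $0$, $\mathbf 1$ or an endpoint of an edge. Let $\lambda(y)\in\mathbb F_2$ count the endpoints of $y$ equal to $v$, where $*$ has endpoints $0$ and $\mathbf 1$. Consider the vectors $(\delta(y),\lambda(y))$ for $y\in Y\cup\{*\}$, together with a new vector $e=(0,1)$. A set $C\cup\{*,e\}$ is minimally dependent exactly when $C$ is a solution and $\lambda$ sums to $1$ on $C\cup\{*\}$. This says that $C$ violates the degree condition at $v$. Fact 2.2 decides whether such a set exists. ∎

**Lemma 3.8 (⋆).** *Given $\kappa$ as in Lemma 3.7, the existence of a free solution containing $x$ can be decided by a randomized algorithm in time $(N+1)^{O(\kappa+1)}$ times a polynomial in the instance size.*

### 3.3 Computational Lower Bounds

Conversely, if the program accepts a chain, then an instance can impose an arbitrary test on a choice of parallel edges along it.

**Lemma 3.9.** *Suppose we are given a derivation $\Delta$ of Out from a chain of length $k\ge2$ that spans its vector space, an integer $b\ge1$, and a Boolean circuit $\varphi$ with at most $(k-1)b$ inputs. In time polynomial in $|\Delta|$, $2^b$ and $|\varphi|$, we can construct a disjoint instance over $\Gamma_\Pi$ with $|M|=1$, and a hypothesis $x$, with the following property. If $\varphi$ is satisfiable, then $x$ is a facet. Otherwise there is no explanation.*

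*Proof.* The hypotheses are nodes $y^{i,c}$ for $1\le i\le k$ and $c\in\{0,1\}^b$. Each $y^{i,c}$ is a copy of the edge $(p_{i-1},p_i)$. Add all constraints $\mathrm{First}(y^{1,c})$, $\mathrm{Next}(y^{i,c},y^{i+1,c'})$ and $\mathrm{Last}(y^{k,c})$. A *transversal* is a set containing exactly one node $y^{i,c_i}$ for each $i$. It encodes the input $c_1\cdots c_{k-1}$ of $\varphi$, with surplus bits ignored.

Add a node for each fact of $\Delta$ other than the Edge facts, and let $o$ be the node of Out. For each rule application in $\Delta$, add the corresponding constraint for every choice of copies for its Edge premises. Since $\Pi$ is fixed, there are $2^{O(b)}$ choices. Every transversal gives $o$ the label $O$.

Next build a monotone circuit with inputs indexed by $H$ that outputs $1$ on a transversal exactly when $\varphi$ rejects the encoded input. To do so, push the negations of $\neg\varphi$ to its inputs and express each literal as a disjunction of hypotheses. Represent each gate by a new node.

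- For the input $y$, use the auxiliary rule $\mathrm{Out}\leftarrow\mathrm{Out},\mathrm{Edge}(u,v)$ with premises $o$ and $y$.
- For a conjunction, use $\mathrm{Out}\leftarrow\mathrm{Out},\mathrm{Out}$ with the two arguments as premises.
- For a disjunction, use the same rule once for each argument, with that argument repeated.

Put a Stop constraint on the output gate. A transversal is now blocked exactly when $\varphi$ rejects its input. Finally, add a goal $m$ and the constraints $\mathrm{Obs}(m,y)$ for all nodes $y$, and let $M=\{m\}$.

A transversal has no vector model, since the wiring constraints would force $0=1$. Now suppose that $E$ contains no copy of the $i$-th edge. Give each hypothesis and each fact node the triple of its fact, and give each gate the triple $(0,\mathbf 1,0)$. Apply the linear map to $\mathbb F_2$ that sends $p_j$ to $1$ exactly when $j\ge i$. The result is a vector model of $\mathrm{KB}\wedge E$.

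By Lemma 3.5, the minimal explanations are therefore the transversals that encode satisfying inputs. The choice of $c_k$ is arbitrary, so $x=y^{k,0\cdots0}$ has the required property. ∎

### 3.4 Disjoint Instances

Let $Z$ be a deterministic Turing machine with one tape, infinite to the right. It starts on cell $0$ of the blank tape, never leaves the tape, and idles forever if it halts. Some of its states are *marked*.

Number the possible contents of a cell by $1,\dots,S$, where a content is a tape symbol with or without the head and its state. Let $\square$ be the number of the blank content and $\iota$ that of the initial content of cell $0$. Let $f(q,r,s)$ be the next content of a cell with content $r$ and neighbours $q$ and $s$. Define
$$K(Z)=\{k\ge S:\text{ the state of }Z\text{ after }k\text{ steps is marked}\}.$$

The program $\Pi_Z$ has only the predicates Edge and $O$. It has the following rules for all contents $q,r,s$, where the last rule requires $s$ to include a marked state:
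$$\begin{aligned}
O(0,0,c_\iota)&\leftarrow\\
O(0,j,c_\square)&\leftarrow O(0,i,c_s),\ \mathrm{Edge}(i,j)\\
O(t',j,c_{f(q,r,s)})&\leftarrow \mathrm{Edge}(t,t'),\ \mathrm{Edge}(i,j),\ \mathrm{Edge}(j,l),\ O(t,i,c_q),\ O(t,j,c_r),\ O(t,l,c_s)\\
O(t',0,c_{f(\square,r,s)})&\leftarrow \mathrm{Edge}(t,t'),\ \mathrm{Edge}(0,l),\ O(t,0,c_r),\ O(t,l,c_s)\\
O(t',\mathbf 1,c_{f(q,r,\square)})&\leftarrow \mathrm{Edge}(t,t'),\ \mathrm{Edge}(i,\mathbf 1),\ O(t,i,c_q),\ O(t,\mathbf 1,c_r)\\
\mathrm{Out}&\leftarrow O(\mathbf 1,i,c_s).
\end{aligned}$$
Here $c_1,\dots,c_S$ are rule variables. Every body also contains the premises
$$\mathrm{Edge}(0,c_1),\ \mathrm{Edge}(c_1,c_2),\ \dots,\ \mathrm{Edge}(c_{S-1},c_S).$$
The pair $(D,T)$ does not depend on $Z$, and $|D|=4+8+2=14$.

**Lemma 3.10.** *The program $\Pi_Z$ is plain and sound. It accepts a chain of length $k$ if and only if $k\in K(Z)$, and then a derivation can be computed in time polynomial in $k$.*

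*Proof.* Plainness is clear. By induction on derivations, the first two arguments of every derivable $O$-fact are reachable from $0$. Applied to Out, this gives soundness.

On a chain with $k<S$, no rule applies. If $k\ge S$, the additional premises force $c_s=p_s$. The third argument of Out is $0$, so Out is never used as a premise. Cell $k+1$ stays blank during the first $k$ steps. By induction on time, the other derivable $O$-facts are therefore exactly the facts $O(p_t,p_i,p_s)$ with $0\le t,i\le k$ such that cell $i$ has content $s$ after $t$ steps. The last rule applies if and only if the state after $k$ steps is marked. ∎

For $K\subseteq\mathbb N$, let $\kappa_K(N)=\max(\{0\}\cup(K\cap[0,N]))$. We assume that the encoding of a circuit is longer than its number of inputs. Define two problems.

- $L_K$ consists of the satisfiable circuits whose encoding length is in $K$.
- $U_K$ consists of the pairs $(\varphi,1^N)$ such that $\varphi$ is a satisfiable circuit with at most $(\kappa_K(N)+1)\lceil\log(N+1)\rceil$ inputs.

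If $K$ is cofinite, then $L_K$ is NP-complete. If $K$ is finite, then $U_K\in\mathrm P$.

**Lemma 3.11.** *Let $K=K(Z)$. Let $A$ be one of the three problems of $\Gamma_{\Pi_Z}$ on disjoint instances, with or without the restriction $|M|=1$. Then $L_K\le_m A\le_T U_K$.*

*Proof.* Given a circuit of length $k$, run $Z$ for $k$ steps. If $k\in K$, apply Lemmas 3.10 and 3.9 with $b=1$. Otherwise output the instance $(\mathrm{Obs}(m,y),\{y\},\{m\})$ with $x=y$, which has no explanation.

In a disjoint instance, $M_0\subseteq H$ forces $M_0=\emptyset$, so Lemma 3.6 adds no loops. By Lemma 3.10, the size of every solution that is not free then lies in $K\cap[0,N]$. Thus Lemma 3.7 applies with $\kappa=\kappa_K(N)$. Writing its verifiers as circuits gives queries to $U_K$. ∎

**Lemma 3.12 (⋆).** *Assume P ≠ NP, and let $\mathcal A$ be a finite set of decidable problems outside P. There is a machine $Z$ such that, for $K=K(Z)$, the problem $L_K$ is not in P and no member of $\mathcal A$ Turing-reduces to $U_K$.*

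**Proof of Theorem 3.1.** All the problems are in NP by Lemma 3.5.

For statement 1, convert the given machine to the form above and mark exactly its non-halting states. Then $K(Z)$ is finite if the machine halts and cofinite otherwise. Lemma 3.11 gives the claim.

For statement 2, choose $Z_1,Z_2,\dots$ in turn by Lemma 3.12. For $Z_j$, let $\mathcal A$ consist of SAT and the problems $L_{K(Z_i)}$ with $i<j$. By Lemma 3.11, the problems of $\Gamma_{\Pi_{Z_j}}$ are neither in P nor NP-hard, and no problem of an earlier language reduces to them. ∎

### 3.5 Unrestricted Instances

If $H$ and $M$ overlap, Lemma 3.6 adds loops to the chain, and these corrupt the simulation of $Z$. We now give programs that control the length of a chain even in the presence of loops.

The program $\Pi_d$ has predicates $Q_0=\mathrm{Edge},Q_1,\dots,Q_d=O$. For $1\le j\le d$, it has the rules
$$\begin{aligned}
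Q_j(v,v,a)&\leftarrow\\
Q_j(u,w,a)&\leftarrow Q_{j-1}(u,v,0),\ Q_j(v,w,a),\ Q_j(v,w,a+u+v).
\end{aligned}$$
A derivation of $Q_j(u,w,a)$ yields a directed walk from $u$ to $w$, so $\Pi_d$ is sound.

**Lemma 3.13.**

1. *If $\Pi_d$ accepts a chain of length $k$, with any loops added, by a derivation of width at most $N$, then $k\le\log^dN$.*
2. *For a chain of length $\ell^d$, a derivation of Out can be computed in time $2^{O(\ell)}$.*

*Proof.* For statement 1, put $\ell=\log N$ and $\delta_i=p_{i-1}+p_i$. The vectors $\delta_i$ are independent. We show by induction on $j$ that every fact $Q_j(p_i,w,a)$ of the derivation has $w=p_{i'}$ with $0\le i'-i\le\ell^j$. This is clear for $j=0$, and for Out it gives the statement.

For $j\ge1$, we prove the following claim by a second induction, along the derivation. We have $w=p_{i'}$, and there is an integer $e\ge0$ such that

- $0\le i'-i\le e\,\ell^{j-1}$, and
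- the derivation contains at least $2^e$ different triples $(w,w,a')$ with $a'\in a+\operatorname{span}(\delta_{i+1},\dots,\delta_{i'})$.

The claim suffices, since the width bound gives $e\le\ell$.

For the first rule take $e=0$. For the second rule, the first premise gives $v=p_h$ with $0\le h-i\le\ell^{j-1}$. If $h=i$, the conclusion equals the second premise and we are done.

If $h>i$, let $e_1,e_2$ be the integers for the last two premises, and put $U=\operatorname{span}(\delta_{h+1},\dots,\delta_{i'})$. The two families of triples have their third entries in $a+U$ and in $a+p_i+p_h+U$. These cosets are disjoint, because
$$p_i+p_h=\delta_{i+1}+\dots+\delta_h\notin U.$$
Both lie in $a+\operatorname{span}(\delta_{i+1},\dots,\delta_{i'})$. Hence $e=\min(e_1,e_2)+1$ has both required properties.

For statement 2, suppose that $Q_{j-1}(q_{s-1},q_s,0)$ has been derived for $1\le s\le\ell$. For $s=\ell,\ell-1,\dots,0$, derive
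$$Q_j(q_s,q_\ell,a)\quad\text{for all }a\in\operatorname{span}(q_0+q_1,\dots,q_{s-1}+q_s).$$
This produces $Q_j(q_0,q_\ell,0)$ with fewer than $2^{\ell+1}$ facts. Do this for $j=1,\dots,d$ on each of the consecutive blocks of $\ell^j$ edges. ∎

**Proof of Theorem 3.2.** Let $\Gamma_d=\Gamma_{\Pi_d}$. Membership in NP is Lemma 3.5.

An input of length $n$ to a problem in $\beta_{d+1}\mathrm P$ yields a circuit of polynomial size with $O(\log^{d+1}n)$ inputs. Choose $\ell=O(\log n)$, with $\ell\ge2$, such that this number is at most $(\ell^d-1)\ell$. Lemma 3.13(2) and Lemma 3.9, with $k=\ell^d$ and $b=\ell$, give a polynomial-time reduction to each of the three problems.

By Lemmas 3.6 and 3.13(1), every solution with more than $\kappa=\lceil\log N\rceil^d$ elements is free. A list of $\kappa+1$ nodes takes $O(\log^{d+1}n)$ bits, so Lemma 3.7(1) gives statement 2. Together with Lemma 3.8, it gives statement 3.

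Finally, 3-SAT with instances of size $n$ padded to length $2^{\Theta(n^{1/(d+1)})}$ is in $\beta_{d+1}\mathrm P$. Hence Lemma 2.1 applies. ∎

## 4 A Single True Value

The languages above store information in a hypothesis even when it is true, which requires several designated values. We now consider hypotheses and manifestations of the form $x=\top$ for a single value $\top$.

**Theorem 4.1.** *For every $d\ge3$ there is a language $\Gamma'_d$ with one designated value such that $\mathrm{ABD}(\Gamma'_d)$, restricted to $|M|=1$, is in $\beta_{d+1}\mathrm P$. Instances of 3-SAT of size $n$ can be mapped to equivalent instances of this problem in time $2^{O(n^{1/(d-2)})}$. Unless NP ⊆ SUBEXP, these problems are NP-intermediate for all large $d$ and have infinitely many degrees.*

Let $W=\{+1,-1,0\}\times\{1,\dots,d\}$, and call the second component the *level*. We use the following partial operations on $W$. Each is undefined outside the stated cases.

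- The constants $(+1,j)$ and $(-1,j)$.
- Negation: $(a,1)\mapsto(-a,1)$ if $a\ne0$.
- Product at level $j$: $(a,j),(b,j)\mapsto(ab,j)$ if $a,b\ne0$.
- Average at level $j$: $(a,j),(b,j)\mapsto((a+b)/2,\,j)$ if $|a|=|b|$.
- Lift from level $j<d$: $(a,j)\mapsto(+1,j+1)$ if $a\ne0$, and $(0,j)\mapsto(-1,j+1)$.

The domain of $\Gamma'_d$ is $W\cup\{\bot,\mathsf f\}$, and the designated value is $\top=(+1,1)$. The language contains
$$\mathrm{Neg}=\{((+1,1),(-1,1)),\ ((-1,1),(+1,1)),\ (\bot,\bot)\}.$$
For each operation $g$ it also contains a relation $R_g(z,y,x_1,\dots,x_r)$. Here $z\in\{\top,\mathsf f\}$ and the other entries lie in $W\cup\{\bot\}$. The relation holds if $z=\top$, if some $x_i=\bot$, or if $g(x_1,\dots,x_r)$ is defined and equals $y$.

A variable in the position of $z$ is a *guard*, and a variable in any other position is a *wire*. A variable that is both must equal $\top$, and we call it *fixed*. We view a constraint $R_g$ as a gate that computes $y$, and a Neg constraint as two negation gates, one in each direction.

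**Lemma 4.2.** *$\mathrm{ABD}(\Gamma'_d)$ with $M=\{m\}$ is in $\beta_{d+1}\mathrm P$.*

*Proof.* Setting all guards to $\top$ satisfies every constraint $R_g$. So the satisfiability of $\mathrm{KB}\wedge E$ is a two-colouring problem for the graph of Neg constraints on the wires. Assume that KB is satisfiable. If $m$ is a wire, entailment also depends only on that graph and the fixed wires, and it suffices to try the sets $E$ with $|E|\le1$. If $m$ is not a wire and $m\in H$, then $\{m\}$ is an explanation.

In the remaining case, a model with $m=\mathsf f$ may set all other guards to $\top$. Only the Neg constraints and the gates guarded by $m$ then matter. Start with the value $\top$ on the fixed wires and the wires in $E$, and apply gates whose arguments have values. A gate *fails* if its result is undefined or differs from a value already on its output.

If no gate fails, assigning $\bot$ to the remaining wires gives a model with $m=\mathsf f$. Conversely, every such model agrees with the propagation. Thus a consistent $E$ is an explanation exactly when some gate fails.

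It suffices to consider maximal consistent sets $E$. They correspond to strings $\alpha\in\{0,1\}^s$, with one bit for each bipartite Neg-component that has hypotheses on both sides and no fixed wire. The Neg-components that meet $E$ or contain a fixed wire do not depend on $\alpha$. Give their wires their values first, and then apply the gates in an order independent of $\alpha$.

Suppose that some $\alpha$ causes a failure, and consider the first gate that fails for any $\alpha$. Before this gate, each wire with a value has a fixed level and computes a total function $w:\{0,1\}^s\to\{+1,-1,0\}$. Call it a *sign wire* unless it first received its value from an average. Sign wires are nowhere zero.

Put $\Lambda(w)=\{w\}$ for a sign wire, and $\Lambda(w)=\Lambda(w_1)\cup\Lambda(w_2)$ for the average of $w_1$ and $w_2$. Every member of $\Lambda(w)$ agrees with $w$ wherever $w\ne0$.

Let $N\ge2$ bound the number of wires, and put $\ell=\log N$. Write $[\cdot]$ for indicator functions, viewed as multilinear polynomials over $\mathbb F_2$. We claim that at level $j$,
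$$\deg[\chi=-1]\le\ell^{j-1}\ \text{ for sign wires }\chi,\qquad \deg[w\ne0]\le\ell^{j-1}\log|\Lambda(w)|\le\ell^j\ \text{ for all wires }w.$$

We use induction along the order of the gates. Initial wires and constants have degree at most $1$. The arguments of a product or a negation are nowhere zero, so they equal earlier sign wires of the same level, and the bound is preserved. A lift turns the second bound at level $j$ into the first bound at level $j+1$.

For an average $w$, the arguments $w_1,w_2$ have the same zeros. If $\Lambda(w_1)$ and $\Lambda(w_2)$ intersect, then $w=w_1=w_2$ as functions, and the bound is inherited. Otherwise we may assume that $|\Lambda(w_1)|\le|\Lambda(w)|/2$. For any $\chi_i\in\Lambda(w_i)$ we have
$$[w\ne0]=[w_1\ne0]\cdot[\chi_1=\chi_2].$$
The second factor has degree at most $\ell^{j-1}$, which proves the claim.

Each wire is thus determined by two bits of degree at most $\ell^d$. The failure of our gate depends on at most three wires, so its indicator is a non-zero polynomial of degree at most $6\ell^d$. This polynomial equals $1$ on the characteristic vector of any of its inclusion-minimal monomials. Hence some $\alpha$ with at most $6\ell^d$ ones causes a failure. We guess it with $O(\log^{d+1}N)$ bits and run the propagation. ∎

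**Proof of Theorem 4.1.** By Lemmas 4.2 and 2.1, it remains to give the map from 3-SAT. Represent each Boolean variable by two hypotheses joined by Neg. Read $+1$ as true, and guard all gates by the manifestation $m$.

Given sign wires $\chi_1,\dots,\chi_\ell$ at level $j<d$, we compute their conjunction as follows. For $0\le i\le\ell$ and each product $a$ of a subset of $\chi_{i+1},\dots,\chi_\ell$, put
$$w_i(a)=a\prod_{h\le i}\frac{1+\chi_h}{2}.$$
The wires $w_0(a)$ are products. The wire $w_i(a)$ is the average of $w_{i-1}(a)$ and $w_{i-1}(a\chi_i)$, and this average is always defined. Lifting $w_\ell(+1)$ gives the conjunction as a sign wire at level $j+1$, at a cost of $2^{O(\ell)}$ gates. Negation at any level is a product with $-1$.

Compute the clauses at level $2$. With $\ell=\lceil n^{1/(d-2)}\rceil$, another $d-2$ rounds compute their conjunction on a wire $y$ at level $d$. Add a gate that assigns the constant $(-1,d)$ to $y$. This is the only gate that can fail, and it fails exactly on satisfying assignments. ∎

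## 5 Conclusion

Unless P = NP, the Boolean classifications of abduction, relevance and facets have no counterpart for disjoint instances over all finite domains with designated values. Fourteen values suffice for infinitely many degrees and for undecidable tractability. In these languages, satisfiability and the verification of explanations take polynomial time. The intermediate complexity comes from the choice of hypotheses.

**Overlapping instances.** Theorem 3.2 needs a stronger assumption than Theorem 3.1 and does not give undecidability. We do not know whether P ≠ NP suffices there, and our algorithm for relevance in that setting is randomized.

**Fewer values.** Our results do not concern the Boolean domain, and we have not tried to minimize the number 14. Theorem 4.1 covers only explanation existence with one manifestation. For a single designated value, our constructions say nothing about intermediate complexity for facets or for arbitrary sets of manifestations.

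## Appendix A Omitted Proofs

**Proof of Lemma 3.8.** Enumerate the solutions that contain $x$ and have at most $\kappa$ elements, and accept if one is free. It remains to decide whether a larger solution contains $x$.

We may assume that $\mathbf 1\in\operatorname{span}\delta(Y)$. Call $B\subseteq Y$ a *basis* if its vectors form a basis of this span. Every basis includes exactly one solution, namely the support of the expansion of $\mathbf 1$. Every solution extends to a basis.

Take indeterminates $z_y$ over $\mathbb F_2$, and write $z^B=\prod_{y\in B}z_y$. For a solution $C$, let $\Phi_C$ be the sum of $z^B$ over all bases $B\supseteq C$. These polynomials are non-zero and have no monomials in common. Let $\Phi$ be the sum of $\Phi_C$ over all solutions containing $x$. A larger solution contains $x$ if and only if
$$\Psi=\Phi-\sum_{C\ni x,\ |C|\le\kappa}\Phi_C$$
is non-zero.

We can evaluate these polynomials efficiently. Let $A$ be the matrix with columns $\delta(y)$, written in coordinates of their span. Let $A'$ arise from $A$ by replacing column $x$ with $\mathbf 1$. The Cauchy–Binet formula gives
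$$\det\big(A\operatorname{diag}(z)A'^{\mathsf T}\big)=\sum_B\det(A_B)\det(A'_B)\,z^B,$$
where $B$ ranges over the sets of $\operatorname{rank}A$ columns. By Cramer's rule, for $B\ni x$ the coefficient is $1$ exactly when $B$ is a basis whose solution contains $x$. Hence $\Phi$ is this determinant minus its specialization at $z_x=0$.

Similarly, let $G$ represent the vectors of $Y\setminus C$ in the quotient $\operatorname{span}\delta(Y)/\operatorname{span}\delta(C)$. Then
$$\Phi_C=z^C\det\big(G\operatorname{diag}(z_y:y\notin C)\,G^{\mathsf T}\big).$$

The degree of $\Psi$ is at most $N$. Evaluate it at a random point over a field of characteristic $2$ with between $3N$ and $6N$ elements. If $\Psi\ne0$, the value is non-zero with probability at least $2/3$ (Schwartz 1980). ∎

**Proof of Lemma 3.12.** Fix effective enumerations of the clocked polynomial-time machines and of the clocked polynomial-time oracle machines. Whether a string of length $n$ belongs to $L_K$ or $U_K$ depends only on $K\cap[0,n]$.

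There is a computable non-decreasing function $r$ with $r(n)\ge n$ such that the following holds for all $i\le n$ and all $J\subseteq[0,n)$.

- (a) Machine $i$ disagrees with $L_{J\cup[n,\infty)}$ on some input of length at most $r(n)$.
- (b) For each $A\in\mathcal A$, oracle machine $i$ with oracle $U_J$ disagrees with $A$ on some input for which all its queries have length at most $r(n)$.

Indeed, the inputs in (a) exist because $L_{J\cup[n,\infty)}$ is NP-complete. Those in (b) exist because $U_J\in\mathrm P$ and $A\notin\mathrm P$. All the problems are decidable, so the inputs can be found by search.

Apply these properties with $J=K\cap[0,n)$. If $K$ includes $[n,r(n)]$ for infinitely many $n$, then (a) shows that $L_K\notin\mathrm P$. If $K$ is disjoint from $[n,r(n)]$ for infinitely many $n$, then (b) shows that no member of $\mathcal A$ reduces to $U_K$. It remains to construct $Z$ so that $K(Z)$ has both properties.

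The machine $Z$ works in phases, using marked states in odd phases and unmarked states in even phases. It keeps visited cells distinguishable from unvisited ones. In each phase it counts the number $s$ of cells visited before the phase, computes $r(2^{2^s})$, and visits more than that many new cells.

Since $Z$ visits more and more cells, it never repeats a configuration. A phase therefore starts at a time $n\le2^{O(s)}$, which is at most $2^{2^s}$ in all but finitely many phases. Each of these phases lasts more than $r(n)$ steps and so covers $[n,r(n)]$. The odd phases give the first property and the even phases give the second. ∎
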